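# A Short Proof of the Stabilizability Criterion subject to Quadratically Invariant Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a finite-dimensional, strictly proper, linear time-invariant plant is given, together with a doubly coprime factorization and a quadratically invariant sparsity pattern. A theorem of Sabău and Martins states that the stabilizing controllers with this pattern are exactly those whose Youla parameter satisfies a certain affine condition. This paper gives a short, self-contained proof. The main idea is that a controller and its closed-loop map have the same leading term at infinity in the positions that the pattern forbids, so one complies with the pattern exactly when the other does. This comparison replaces the feedback invariance theorem on which the original proof rests. It needs no series expansion, no induction on powers and no Cayley–Hamilton theorem. The associated model-matching test and convex parametrization follow at once.

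## I. Introduction

This paper concerns the stabilization of a strictly proper, finite-dimensional, linear time-invariant (LTI) plant $G$ by an LTI controller $K$ in which prescribed entries must vanish. The set $\mathcal S$ of matrices with these zeros is assumed to be quadratically invariant (QI), which means that $KGK\in\mathcal S$ whenever $K\in\mathcal S$.

### A. Previous Results

Youla's parametrization [2], [3] describes all stabilizing controllers by one stable parameter. Rotkowitz and Lall [4, Theorem 14] proved that quadratic invariance is equivalent to the invariance of $\mathcal S$ under the feedback transformation $K\mapsto K(I+GK)^{-1}$. Sabău and Martins [1, Theorem IV.2] combined these results to characterize the stabilizing controllers in $\mathcal S$ without knowing one in advance, and they treated subspace constraints in [5]. The system-level and input-output parametrizations [6]–[8] give other descriptions of the same set, but their treatment of QI constraints also relies on the invariance theorem.

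The simplest proof of the invariance theorem that we know is due to Lessard and Lall [9], who replaced the Neumann series of the original argument by the Cayley–Hamilton theorem. For sparsity constraints there is also a route through powers of binary matrices [10].

### B. Contributions of this paper

We address the following problem.

**Problem I.1.** Given a doubly coprime factorization of a strictly proper plant and a QI sparsity constraint, prove the criterion of [1, Theorem IV.2] directly from the definitions.

Our solution uses the relation
$$K-R=KGR=RGK$$
between a controller $K$ and its closed-loop map $R$. Quadratic invariance and strict properness make the forbidden entries of $KGR+RGK$ negligible at infinity, compared with those of $K$ and $R$. The forbidden parts of $K$ and $R$ therefore have the same leading term. This observation (Proposition III.3) gives necessity and sufficiency together.

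The criterion is that of [1], with the same hypotheses and conclusions. Only the proof is offered as new. Youla's theorem is also proved below, so the argument depends on no cited result.

### C. Paper organization

Section II fixes notation and proves Youla's theorem. Section III contains the comparison at infinity. Section IV proves the criterion and its consequences, and Section V concludes.

**Comparison with prior proofs:** The route through [9] has three steps:

1. Show by induction, polarizing at each stage, that $K(GK)^i\in\mathcal S$ for every $i$.
2. Use the Cayley–Hamilton theorem to write the closed-loop map as a combination of these products.
3. Apply the result to the inverse transformation to obtain the other inclusion.

We polarize once and compare one coefficient. The polarization identity is taken from this earlier work; see [9, Lemma 11]. It is also the standard passage from squares to the Jordan product, whose connection with matrix inversion is classical [11]. That a strictly causal loop acts as a contraction is a familiar principle, and a related fixed-point view of information constraints appears in [12]. We have not found the comparison of leading terms in the literature. The results of [4] and [9] cover more general systems and constraints and include a converse, which the criterion does not need.

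## II. Preliminaries

We use the following conventions, in continuous or discrete time.

| Symbol or term | Meaning |
|---|---|
| TFM | Matrix of real-rational functions of $\lambda$ |
| Stable | Proper, with all poles in the stability region $\Omega$ |
| $\mathbb A^{p\times m}$ | Set of stable $p\times m$ TFMs |
| $Z=O(\lambda^{-n})$ | $\lambda^nZ$ is proper |
| $G$ | The plant, an $m\times p$ TFM with $G=O(\lambda^{-1})$ |
| $K$ | The controller, a $p\times m$ TFM |

A proper square TFM has a proper inverse if its value at infinity is invertible. The controller $K$ *stabilizes* $G$ if
$$H(G,K)\overset{def}{=}\begin{bmatrix}I&K\\-G&I\end{bmatrix}^{-1}$$
exists and is stable. The usual changes of signs and of the order of the signals do not affect this notion.

A stabilizing controller is automatically proper. Indeed, the blocks of $H(G,K)$ satisfy $H_{22}=I+GH_{12}$ and $KH_{22}=-H_{12}$, and the first equation gives $H_{22}(\infty)=I$.

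### A. Doubly Coprime Factorizations

**Definition II.1.** Stable TFMs $(M,N,\tilde M,\tilde N,X,Y,\tilde X,\tilde Y)$ form a *doubly coprime factorization* (DCF) of $G$ if $G=NM^{-1}=\tilde M^{-1}\tilde N$ and
$$\begin{bmatrix}Y&X\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&-\tilde X\\N&\tilde Y\end{bmatrix}=I.\tag{1}$$

Fix a DCF. For a proper $p\times m$ TFM $Q$, set
$$X_Q=X+Q\tilde M,\qquad Y_Q=Y-Q\tilde N,\qquad \tilde X_Q=\tilde X+MQ,\qquad \tilde Y_Q=\tilde Y-NQ.$$
Multiplying (1) by $\left[\begin{smallmatrix}I&Q\\0&I\end{smallmatrix}\right]$ on the left, and by its inverse on the right, gives
$$\begin{bmatrix}Y_Q&X_Q\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&-\tilde X_Q\\N&\tilde Y_Q\end{bmatrix}=I.\tag{2}$$
The factors $N=GM$ and $\tilde N=\tilde MG$ vanish at infinity, so $Y_QM=I$ and $\tilde M\tilde Y_Q=I$ there. Hence $Y_Q$, $\tilde Y_Q$ and $\tilde M$ have proper inverses. By the upper right block of (2),
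$$K_Q\overset{def}{=}Y_Q^{-1}X_Q=\tilde X_Q\tilde Y_Q^{-1}\tag{3}$$
is a well-defined proper TFM.

The next result is classical, and so is its proof; see [3, Ch. 5] and [7, Theorem 2].

**Theorem II.2 (Youla).** The stabilizing controllers of $G$ are exactly the $K_Q$ with $Q\in\mathbb A^{p\times m}$.

*Proof.* For proper $Q$, the left factor in (2) equals $\operatorname{diag}(Y_Q,\tilde M)\left[\begin{smallmatrix}I&K_Q\\-G&I\end{smallmatrix}\right]$. Therefore
$$H(G,K_Q)=\begin{bmatrix}M&-\tilde X_Q\\N&\tilde Y_Q\end{bmatrix}\begin{bmatrix}Y_Q&0\\0&\tilde M\end{bmatrix}=H_0-\begin{bmatrix}M\\N\end{bmatrix}Q\begin{bmatrix}\tilde N&\tilde M\end{bmatrix},\tag{4}$$
where $H_0$, the value at $Q=0$, is stable. So $K_Q$ is stabilizing when $Q$ is stable.

Conversely, let $K$ be stabilizing. Then $Q=(YK-X)(\tilde M+\tilde NK)^{-1}$ is proper and satisfies $Y_QK=X_Q$, so $K=K_Q$. By (1) and (4),
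$$Q=\begin{bmatrix}Y&X\end{bmatrix}\big(H_0-H(G,K)\big)\begin{bmatrix}\tilde X\\\tilde Y\end{bmatrix},$$
which is stable. ∎

## III. Feedback Control subject to Sparsity Constraints

### A. Specification of Sparsity Constraints

**Definition III.1.** Let $K^{\mathrm{bin}}\in\{0,1\}^{p\times m}$, and call the position $(i,j)$ *forbidden* if $K^{\mathrm{bin}}_{ij}=0$. The *sparsity constraint* $\mathcal S$ is the space of $p\times m$ TFMs that vanish in all forbidden positions.

In the notation of [1], $Z\in\mathcal S$ is written $\wp(Z)\le K^{\mathrm{bin}}$. Every $p\times m$ TFM splits as $Z=Z_{\mathcal S}+Z_\perp$, where $Z_\perp$ keeps the forbidden entries and $Z_{\mathcal S}$ keeps the others. Thus $Z\in\mathcal S$ if and only if $Z_\perp=0$.

### B. Quadratic Invariance

**Definition III.2** ([4]). The constraint $\mathcal S$ is *quadratically invariant* under $G$ if $AGA\in\mathcal S$ for all $A\in\mathcal S$.

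For such a constraint, polarization gives
$$AGB+BGA=(A+B)G(A+B)-AGA-BGB\in\mathcal S,\qquad A,B\in\mathcal S.\tag{5}$$

The following proposition is the key step.

**Proposition III.3.** Let $\mathcal S$ be QI under the strictly proper plant $G$, and let $K$ and $R$ be proper TFMs with
$$K-R=KGR=RGK.\tag{6}$$
Then $K\in\mathcal S$ if and only if $R\in\mathcal S$.

*Proof.* Suppose that $K_\perp$ and $R_\perp$ are not both zero. We show that neither is zero. Let $n$ be the largest integer for which both are $O(\lambda^{-n})$. Since $G=O(\lambda^{-1})$, replacing $K$ and $R$ by the proper TFMs $K_{\mathcal S}$ and $R_{\mathcal S}$ changes $KGR$ and $RGK$ only by $O(\lambda^{-n-1})$. Hence
$$2(K-R)=KGR+RGK=\underbrace{K_{\mathcal S}GR_{\mathcal S}+R_{\mathcal S}GK_{\mathcal S}}_{\in\,\mathcal S\text{ by (5)}}+O(\lambda^{-n-1}).$$
In the forbidden positions this reads $K_\perp-R_\perp=O(\lambda^{-n-1})$. So $\lambda^nK_\perp$ and $\lambda^nR_\perp$ have the same value at infinity, and this value is nonzero because $n$ is maximal. ∎

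**Remark III.4.** Relation (6) gives $R=K(I+GK)^{-1}$. The proof shows that if $K$ violates the constraint, then $K$ and $R$ first do so at the same Markov parameter, in the same positions and by the same amounts.

## IV. Main Result

It remains to identify the matrix $R$ that corresponds to $K_Q$. The next statement is [1, Proposition IV.1] in a form without inverses, and it can be read off from (2).

**Proposition IV.1.** For proper $Q$ we have $MX_Q=\tilde X_Q\tilde M$. This proper TFM, denoted by $R$, satisfies (6) with $K=K_Q$.

*Proof.* The factors in (2) are square, so their product in the opposite order is also $I$. Using $\tilde N=\tilde MG$ and $N=GM$, the $(1,2)$, $(1,1)$ and $(2,2)$ blocks of that product give
$$MX_Q=\tilde X_Q\tilde M,\qquad MY_Q=I-RG,\qquad \tilde Y_Q\tilde M=I-GR.$$
By (3), $R=MY_QK_Q=(I-RG)K_Q$ and $R=K_Q\tilde Y_Q\tilde M=K_Q(I-GR)$. ∎

We can now prove the criterion.

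---

**Theorem IV.2** (Sabău and Martins [1, Theorem IV.2]). Let $(M,N,\tilde M,\tilde N,X,Y,\tilde X,\tilde Y)$ be a DCF of the strictly proper plant $G$, and let $\mathcal S$ be a sparsity constraint that is QI under $G$. Consider the conditions
$$\tilde X_Q\tilde M\in\mathcal S,\qquad MX_Q\in\mathcal S.\tag{7}$$

- **Sufficiency:** If $Q\in\mathbb A^{p\times m}$ satisfies either condition in (7), then $K_Q$ stabilizes $G$ and belongs to $\mathcal S$.
- **Necessity:** Every stabilizing controller in $\mathcal S$ equals $K_Q$ for some $Q\in\mathbb A^{p\times m}$ that satisfies both conditions in (7).

---

*Proof.* By Theorem II.2, the stabilizing controllers are the $K_Q$ with $Q$ stable. By Proposition IV.1, the two matrices in (7) are the same matrix $R$, and the pair $(K_Q,R)$ satisfies (6). By Proposition III.3, $K_Q\in\mathcal S$ if and only if $R\in\mathcal S$. ∎

### A. Controller Synthesis as an Exact Model-Matching Problem

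Let $\operatorname{vec}$ stack the columns of a matrix, and put $\Phi=I-\operatorname{diag}(\operatorname{vec}K^{\mathrm{bin}})$. The following is [1, Theorem IV.3].

**Corollary IV.3.** Under the hypotheses of Theorem IV.2, a stabilizing controller exists in $\mathcal S$ if and only if some $Q\in\mathbb A^{p\times m}$ solves
$$\Phi(\tilde M^T\otimes M)\operatorname{vec}(Q)+\Phi\operatorname{vec}(MX)=0.\tag{8}$$
Each stable solution gives such a controller $K_Q$. In (8), $MX$ may be replaced by $\tilde X\tilde M$.

*Proof.* We have $Z\in\mathcal S$ if and only if $\Phi\operatorname{vec}(Z)=0$. Since $MX_Q=MX+MQ\tilde M$ and $\operatorname{vec}(MQ\tilde M)=(\tilde M^T\otimes M)\operatorname{vec}(Q)$, equation (8) restates (7). Proposition IV.1 with $Q=0$ gives $MX=\tilde X\tilde M$. ∎

The Kronecker product is printed as $M^T\otimes\tilde M$ in [1]. With column stacking, the correct order is the one in (8).

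### B. An Example

In continuous time, let $G=\lambda^{-1}I_2$ and let $\mathcal S$ consist of the lower triangular TFMs, which is a QI constraint. A DCF is
$$M=\tilde M=\tfrac{\lambda}{\lambda+1}I,\qquad N=\tilde N=\tfrac1{\lambda+1}I,\qquad X=Y=\tilde X=\tilde Y=I.$$
For $Q=\left[\begin{smallmatrix}0&q\\0&0\end{smallmatrix}\right]$ with $q$ stable, we obtain
$$K_Q=\begin{bmatrix}1&q\\0&1\end{bmatrix},\qquad MX_Q=\frac{\lambda}{\lambda+1}\begin{bmatrix}1&\frac{\lambda}{\lambda+1}q\\0&1\end{bmatrix}.$$
If $q\neq0$, the forbidden entries $q$ and $\lambda^2q/(\lambda+1)^2$ differ but have the same leading term at infinity, as Remark III.4 asserts.

### C. Parametrization of All Sparse Stabilizing Controllers

We also recover [1, Corollary IV.4].

**Corollary IV.4.** Under the hypotheses of Theorem IV.2, let $Q_*$ be a stable solution of (8). The stabilizing controllers in $\mathcal S$ are exactly the $K_{Q_*+Q_\delta}$ with $Q_\delta\in\mathbb A^{p\times m}$ and $MQ_\delta\tilde M\in\mathcal S$.

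*Proof.* Apply Theorem IV.2 to $MX_{Q_*+Q_\delta}=MX_{Q_*}+MQ_\delta\tilde M$, whose first term lies in $\mathcal S$. ∎

By (4), the closed loop is affine in $Q_\delta$. Minimizing a norm of $H(G,K)$ over these controllers is therefore a convex problem, as observed in [1].

## V. Conclusions

For a strictly proper rational plant and a QI sparsity constraint, the criterion of Sabău and Martins follows from the Bézout identity, one polarization and one comparison of leading terms. The Bézout identity gives Youla's theorem and the relation $K-R=KGR=RGK$. The comparison then shows that $K$ and $R$ satisfy the constraint together.
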